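\documentclass[a4paper,10pt,conference,onecolumn]{ieeeconf}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\yr}{y_{\rm ref}}
\newcommand{\dyr}{\dot y_{\rm ref}}
\newcommand{\eps}{\varepsilon}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{corollary}[thm]{Corollary}
\newtheorem{definition}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}

\title{A Nyquist Theorem for Sampled Output Tracking of Unknown Lipschitz Systems with Full Relative Degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study reference tracking for unknown systems $y^{(r)}=f(y,\dots,y^{(r-1)})+\Gamma u+d$ with globally Lipschitz $f$ and a constant invertible matrix $\Gamma$. The input is held over a predefined period $h$, and only noisy samples of $y$ are measured. Bounds on the Lipschitz constants, on $\Gamma^{\pm1}$, and on the disturbance, noise and reference are known. We give an explicit condition on $h$ under which the sampled system is globally controllable and observable. If $f$ depends on $y$ alone and has Lipschitz constant $L$, it is the Nyquist condition $Lh^r<\pi^r$. Under the same condition, one randomized controller almost surely keeps all signals bounded, from any initial state. Its asymptotic error is at most proportional to the sum of the disturbance bound, the noise bound and the speed of the reference. For even $r$ and $f=f(y)$ the condition is exact: if it fails, arbitrarily small disturbances make the output of some plant in the class unbounded under every held input.
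\end{abstract}

\section{Introduction}

Funnel control~\cite{IRS,Survey} confines the tracking error of an unknown system to a region that is fixed in advance. On a digital platform, the output is read and the input is changed only at the ticks of a clock. This raises the question of how slow the clock may be before tracking without a model becomes impossible.

Schaa and Berger~\cite{SB} treat first order systems $\dot y=f(y)+u$ with continuous measurements and a held input. For event-triggered updates they obtain uniform performance bounds. For predefined update times they obtain global solutions, but no uniform bound on the tracking error, and they leave higher relative degree for future work. The sampled-data funnel controllers in~\cite{Lanza1,Lanza2,PJ} do bound the error. They require the period to be sufficiently small in terms of bounds on the dynamics.

For a known linear system, controllability and observability survive sampling if the period is shorter than half the period of the fastest mode~\cite{KHN}. For nonlinear systems, preservation of controllability has been studied for sufficiently fast sampling~\cite{Sontag}, and admissible periods have been computed for the emulation of a given controller~\cite{NTC}. A Nyquist-type theorem for identification is proved in~\cite{Zeng}. The closest work on the limits of all controllers for unknown plants is that of Xue and Guo~\cite{XueGuo,Guo}. For scalar first order systems with $|f(y)|\le L|y|+c$, they show that deterministic sampled feedback can stabilize the class if $Lh<\log4$ and cannot if $Lh>7.53$.

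In this paper, we consider globally Lipschitz systems of any relative degree $r$ and any output dimension, with constant input gain, without internal dynamics, and with periodic sampling. For $y^{(r)}=f(y)+\Gamma u+d$ with Lipschitz constant $L$, the results are as follows.
\begin{enumerate}
\item If $Lh^r<\pi^r$, the sampled system is globally controllable and observable, uniformly over the class (Theorem~\ref{thm:KHN}).
\item Under the same condition, and given the bounds listed in the abstract, a randomized controller almost surely achieves bounded tracking from noisy output samples (Theorem~\ref{thm:main}). It uses neither $f$, nor the control direction, nor output derivatives. With any prescribed probability less than one, the error stays in a funnel determined by a priori bounds (Corollary~\ref{cor:funnel}). No randomization is needed if, for example, $f$ is the sum of a linear and a bounded function.
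\item If $r$ is even and $Lh^r\ge\pi^r$, bounded tracking in the presence of disturbances is impossible for some plant in the class, even with full knowledge (Theorem~\ref{thm:sharp}). For odd $r\ge3$, the critical period is determined up to the factor $1/\cos(\pi/2r)$.
\end{enumerate}
The linear plants in this class have frequencies of at most $L^{1/r}$, so $\pi/L^{1/r}$ is their Nyquist period. For even $r$, therefore, neither nonlinearity nor the lack of a model lowers the critical period. The first two results also cover $f$ depending on the derivatives of $y$, under condition~\eqref{eq:N} below. The controller serves to locate this limit; its constants are large, and we do not propose it as a practical algorithm.

Several tools are borrowed. Wirtinger's inequality was used for sampling of band-limited functions in~\cite{Gro}, and we steer by the continuation method of~\cite{Sus}. Switching through finitely many candidates appears in~\cite{FB}, exploration that preserves a way back in~\cite{TBK}, and control with models consistent with the data in~\cite{Ho}. The recurrence argument in the last step of the proof of Theorem~\ref{thm:main} follows~\cite{XieGuo}.

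Throughout, $\|\cdot\|$ is the Euclidean norm for vectors and the induced norm for matrices, and $\|\cdot\|_\infty$ is the essential supremum. For a finite sequence of inputs or samples, $\|\cdot\|$ is the largest norm of an entry. A vector also stands for the constant sequence with that value.

\section{Problem Formulation}

Fix $n,r\in\N$, $h>0$, $\mu\ge1$ and $L_0,\dots,L_{r-1}\ge0$. We call these numbers the \emph{class data}. The plant is
\begin{equation}\label{eq:sys}
y^{(r)}(t)=F(x(t),u(t))+d(t),\qquad x(0)=x^0,
\end{equation}
with $y(t),u(t)\in\R^n$ and state $x=(x_0,\dots,x_{r-1})=(y,\dots,y^{(r-1)})\in X:=\R^{rn}$.

\begin{definition}
The class $\cF$ consists of all maps $F(x,u)=f(x)+\Gamma u$ with an invertible matrix $\Gamma$ such that $\|\Gamma\|,\|\Gamma^{-1}\|\le\mu$ and
\[
\|f(x)-f(x')\|\le\sum_{i=0}^{r-1}L_i\|x_i-x_i'\|\qquad\text{for all }x,x'\in X.
\]
\end{definition}

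By mollification of $f$, every $F\in\cF$ is a uniform limit of smooth members of $\cF$. For $b\in\R^n$, the rest state $\bar b=(b,0,\dots,0)$ is an equilibrium under the input $v_F(b)=-\Gamma^{-1}f(\bar b)$.

The input has a constant value $u_k$ on $[kh,(k+1)h)$. The measurements are $\tilde y_k=y(kh)+\tilde d_k$, where $\|\tilde d_k\|\le D$ and $\|d\|_\infty\le D$. The reference $\yr\in W^{1,\infty}(\R_{\ge0},\R^n)$ satisfies $\|\yr\|_\infty\le R$, and $e=y-\yr$ is the tracking error. The controller knows the class data, $D$ and $R$. It computes $u_k$ from $\tilde y_0,\dots,\tilde y_k$, the reference up to time $kh$, and a sequence of symbols called the \emph{seed}, which may be random. The plant, its initial state, the disturbance, the noise and the reference do not depend on the seed.

With $\theta=h/\pi$, our sampling condition is
\begin{equation}\label{eq:N}
\boxed{\ \gamma:=\sum_{i=0}^{r-1}\sqrt{\frac{r+1}{r+1-i}}\;L_i\,\theta^{\,r-i}<1.\ }
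\end{equation}
If $L_i=0$ for $i\ge1$, it reads $L_0h^r<\pi^r$.

\section{Controllability and Observability under Sampling}

Differences of solutions of~\eqref{eq:sys}, and solutions of the adjoint of its linearization, lead to the following two systems for an absolutely continuous function $z=(z_0,\dots,z_{r-1})$ with output $p$:
\begin{align}
&\dot z_i=z_{i+1}\ \ (i<r-1),\qquad \|\dot z_{r-1}\|\le\textstyle\sum_iL_i\|z_i\|,&&p:=z_0,\label{eq:P}\\
&\|\dot z_i+z_{i-1}\|\le L_i\|z_{r-1}\|\ \ (0\le i<r),\qquad z_{-1}:=0,&&p:=z_{r-1}.\label{eq:A}
\end{align}
Their solutions need not be band-limited. They nevertheless obey a sampling inequality.

\begin{lemma}\label{lem:samp}
Assume~\eqref{eq:N}. There exist $m\in\N$ and $K_0>0$ such that every solution of~\eqref{eq:P} or~\eqref{eq:A} on $[0,mh]$ satisfies
\[
\|z\|_\infty\le K_0\max_{0\le k<m}\Big\|\int_{kh}^{(k+1)h}p(t)\,dt\Big\|.
\]
Every solution of~\eqref{eq:P} also satisfies $\|z\|_\infty\le K_0\max_{0\le k\le m}\|p(kh)\|$.
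\end{lemma}

\begin{proof}
\emph{Step 1:} We pass to the whole line.\\
Both systems imply $\|\dot z\|\le\ell\|z\|$ with $\ell=1+\sum_iL_i$. Thus either $z=0$ or $\log\|z\|$ is $\ell$-Lipschitz. In particular, each of the three estimates, once true for some $m$, is true for all larger $m$ with another constant.

Suppose that one of them fails for all $m$ and $K_0$. After a shift and a normalization, there is for each $j$ a solution on $[-jh,jh]$ with $\|z(0)\|=1$ whose integrals, or samples, have norm at most $1/j$. By the Arzel\`a--Ascoli theorem, a subsequence converges locally uniformly. The integrated forms of~\eqref{eq:P} and~\eqref{eq:A} pass to the limit. We obtain a nowhere vanishing solution $z$ on $\R$ such that
\[
q=0\ \text{ on }h\Z,\qquad\text{where } q(t)=\int_0^tp\quad\text{or}\quad q=p,\ \text{respectively.}
\]
In both cases $\|q(t)\|/\|z(t)\|$ is bounded; in the first, integrate from the nearest point of $h\Z$.

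\emph{Step 2:} We choose a weight and a cutoff.\\
For $M\ge1$, let $t_M$ maximize $\log\|z(t)\|-t^2/M^2$, and put $\alpha=2t_M/M^2$. Then
\[
-\ell|t-t_M|\le\log\frac{\|z(t)\|}{\|z(t_M)\|}\le\alpha(t-t_M)+\frac{(t-t_M)^2}{M^2}
\]
for all $t$, which also gives $|\alpha|\le\ell$. Define
\[
\|v\|_*^2=\|z(t_M)\|^{-2}\int_\R \exp(-2\alpha(t-t_M))\,\|v(t)\|^2\,dt .
\]
Fix $\chi_0\in C_c^\infty(-1,1)$ with $\chi_0=1$ on $[-\frac12,\frac12]$, and let $\chi(t)=\chi_0((t-t_M)/M)$. The two bounds above yield
\begin{equation}\label{eq:cut}
\|\chi z\|_*\ge\exp(-\ell),\qquad \|\chi^{(j)}z\|_*+\|\chi^{(j)}q\|_*=O(M^{1/2-j})\quad(j\ge1).
\end{equation}
Below, $o(1)$ refers to $M\to\infty$.

Wirtinger's inequality on each sampling interval applies to $w=\exp(-\alpha(t-t_M))\chi q$. It gives
\[
\int\|\dot w+\alpha w\|^2=\int\|\dot w\|^2+\alpha^2\int\|w\|^2\ge\theta^{-2}\int\|w\|^2,
\]
that is,
\begin{equation}\label{eq:wirt}
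\|\chi q\|_*\le\theta\,\|(\chi q)'\|_* .
\end{equation}
For compactly supported $v$, let $\hat v(s)$ be the two-sided Laplace transform on the line $\operatorname{Re}s=\alpha$. We normalize it so that Plancherel's identity reads $\|v\|_*=\|\hat v\|_{L^2}$. Differentiation corresponds to multiplication by $s$.

\emph{Step 3:} We exclude a solution of~\eqref{eq:P}.\\
Put $a_j=\|(\chi q)^{(j)}\|_*$, for $j\le r+1$ if $\dot q=p$ and for $j\le r$ if $q=p$. Plancherel's identity and the Cauchy--Schwarz inequality give $a_j^2\le a_{j-1}a_{j+1}$. Since $a_0\le\theta a_1$, induction gives $a_j\le\theta a_{j+1}$ throughout. By Leibniz' rule and~\eqref{eq:cut},
\[
\|\chi z_i\|_*\le\theta^{r-i}\|\chi\dot z_{r-1}\|_*+o(1),\qquad 0\le i<r.
\]
Then~\eqref{eq:P} implies $\|\chi\dot z_{r-1}\|_*\le\gamma\|\chi\dot z_{r-1}\|_*+o(1)$. Hence $\|\chi\dot z_{r-1}\|_*\to0$ and $\|\chi z\|_*\to0$, contrary to~\eqref{eq:cut}.

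\emph{Step 4:} We exclude a solution of~\eqref{eq:A}.\\
Here $\dot q=p$. Put $v=(\chi q)'$, so that $\|v-\chi p\|_*=o(1)$. Let
\[
\tau=(\theta|s|)^{-2},\qquad \psi=\max\{r+1-r\tau,\,0\}.
\]
By~\eqref{eq:wirt}, $\int\tau\|\hat v\|^2\le\int\|\hat v\|^2$, and so $\int\psi\|\hat v\|^2\ge\int\|\hat v\|^2$. As $\psi\le r+1$, it follows that
\[
\|\chi p\|_*\le\|\psi^{1/2}\,\widehat{\chi p}\|_{L^2}+o(1).
\]
The functions $g_i=(\chi z_i)'+\chi z_{i-1}$ satisfy $\|g_i\|_*\le L_i\|\chi p\|_*+o(1)$. Solving the recursion $s\,\widehat{\chi z_i}=\hat g_i-\widehat{\chi z_{i-1}}$ gives
\[
\|\widehat{\chi p}(s)\|\le\sum_i\theta^{r-i}\tau^{(r-i)/2}\|\hat g_i(s)\|\qquad(s\neq0).
\]
For $1\le k\le r$, the product $\psi\tau^k$ is maximal at $\tau=\frac{k(r+1)}{r(k+1)}\le1$, where $\psi=\frac{r+1}{k+1}$. Thus $\psi\tau^k\le\frac{r+1}{k+1}$. Combining these estimates, we find
\[
\|\chi p\|_*\le\gamma\|\chi p\|_*+o(1),
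\]
so $\|\chi p\|_*\to0$. Along a subsequence, $z(t_M+\cdot)/\|z(t_M)\|$ therefore converges uniformly on $[-\frac12,\frac12]$ to a nonzero solution of~\eqref{eq:A} whose last component vanishes. But then~\eqref{eq:A} gives $z_{i-1}=-\dot z_i$ for this solution, and all its components vanish. This contradiction proves the lemma.
\end{proof}

From now on $m$ is fixed. A \emph{block} consists of $m$ consecutive sampling intervals, and $U=(\R^n)^m$ is the set of inputs on a block. For $\bw\in U^l$, let $x_F(t;\xi,\bw)$ be the solution of~\eqref{eq:sys} with $d=0$ and initial state $\xi$. Let $S_F(\xi,\bw)$ be its final state and $Y_F(\xi,\bw)$ its sequence of output samples. The samples of a time interval always include both endpoints.

By Gronwall's lemma, two solutions of~\eqref{eq:sys} with the same $F\in\cF$ satisfy
\begin{equation}\label{eq:G}
\|x-x'\|_\infty\le K\big(\|x(0)-x'(0)\|+\|\bw-\bw'\|+\|d-d'\|_\infty\big)
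\end{equation}
on up to six blocks, where $K$ depends only on the class data. We also use~\eqref{eq:G} for different plants, by treating their difference as a disturbance.

\begin{thm}\label{thm:KHN}
Assume~\eqref{eq:N}. There is $K\ge1$, depending only on the class data, such that the following holds for all $F\in\cF$, $\xi,\xi'\in X$, $b\in\R^n$ and $t\in[0,mh]$.
\begin{enumerate}
\item[(a)] For every $\bu\in U$,
$\ \|x_F(t;\xi,\bu)-x_F(t;\xi',\bu)\|\le K\|Y_F(\xi,\bu)-Y_F(\xi',\bu)\|$.
\item[(b)] For every constant input $v$ on a block,
$\ \|x_F(t;\xi,v)-\bar b\|+\|F(\bar b,v)\|\le K\|Y_F(\xi,v)-b\|$.
\item[(c)] There is $\bu\in U$ with $S_F(\xi,\bu)=\xi'$ and
$\|\bu-v_F(b)\|\le K(\|\xi-\bar b\|+\|\xi'-\bar b\|)$.
For smooth $F$ and fixed $b$, it can be chosen to depend continuously on $(\xi,\xi')$.
\end{enumerate}
\end{thm}

\begin{proof}
(a) The difference of the two solutions satisfies~\eqref{eq:P}, so Lemma~\ref{lem:samp} applies.

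(b) Let $\eps=\|Y_F(\xi,v)-b\|$. Under a constant input, $z=\dot x$ is Lipschitz on the block and satisfies~\eqref{eq:P} with $p=\dot y$. The integrals of $p$ over sampling intervals have norm at most $2\eps$, so $\|\dot x\|_\infty\le2K_0\eps$. The claim follows from $x_i=\dot x_{i-1}$ for $i\ge1$, from $\|y(t)-b\|\le\eps+h\|\dot y\|_\infty$, and from $F(\bar b,v)=\dot x_{r-1}+f(\bar b)-f(x)$.

(c) First let $F$ be smooth, and put $H=\partial_{\bu}S_F$. The adjoint of the linearization along any solution is
\[
\dot z_i=-z_{i-1}-(\partial_{x_i}f)^\top z_{r-1},
\]
which implies~\eqref{eq:A}. The entries of $H^\top z(mh)$ are $\Gamma^\top\int_{kh}^{(k+1)h}p$. By Lemma~\ref{lem:samp}, $H$ has the smooth right inverse $H^+=H^\top(HH^\top)^{-1}$, of norm at most $\mu K_0$ everywhere on $X\times U$. Also, $\|\partial_\xi S_F\|\le\exp(\ell mh)$. Consider
\[
\bu'(s)=H^+\big[\xi'-\bar b-\partial_\xi S_F\,(\xi-\bar b)\big],\qquad\bu(0)=v_F(b),
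\]
with the derivatives of $S_F$ evaluated at $(\bar b+s(\xi-\bar b),\bu(s))$. The right-hand side is smooth and bounded by a constant times $\|\xi-\bar b\|+\|\xi'-\bar b\|$. Hence the solution exists on $[0,1]$ and depends continuously on $(\xi,\xi')$. The chain rule gives
\[
S_F(\bar b+s(\xi-\bar b),\bu(s))=\bar b+s(\xi'-\bar b),
\]
so $\bu(1)$ is the required input. For general $F$, apply this to smooth approximations, extract a convergent subsequence of inputs, and use~\eqref{eq:G}.
\end{proof}

Part (b) excludes oscillations hidden between the samples. Consider the true plant on a block with constant input $v$ and measured samples $\tilde Y$. By (b) and~\eqref{eq:G}, after enlarging $K$,
\begin{equation}\label{eq:rest}
\|x(t)-\bar b\|+\|F(\bar b,v)\|\le K(\|\tilde Y-b\|+D)\qquad\text{for all }b\in\R^n
\end{equation}
on that block. We fix one $K$ for~\eqref{eq:G}, \eqref{eq:rest} and Theorem~\ref{thm:KHN}.

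\section{Controller Design}

Assume~\eqref{eq:N}. From now on $F$ is the true plant, and $G\in\cF$ is a model. All choices left open below are made by fixed deterministic rules.

\subsection{Maneuvers}

Consider a time interval with input $\bw$ and measured samples $\tilde Y$. We say that $G$ \emph{explains} it \emph{within} $\eps$ if $\|Y_G(\xi,\bw)-\tilde Y\|\le\eps$ for some $\xi\in X$. We call $G$ \emph{$\eps$-accurate up to} $\rho$ if
\[
\|Y_G(0,\bv)-Y_F(0,\bv)\|\le\eps\qquad\text{for all }\bv\in U^4\text{ with }\|\bv\|\le\rho .
\]

A \emph{maneuver to $b$ with model $G$} starts after a block with a constant input $v^-$ and measured samples $\tilde Y^-$. It lasts two blocks:
\begin{enumerate}
\item Choose $\hat\xi$ minimizing $\|Y_G(\cdot,v^-)-\tilde Y^-\|$, and put $\hat x=S_G(\hat\xi,v^-)$. A minimizer exists by Theorem~\ref{thm:KHN}(a).
\item Apply an input $\bu$ from Theorem~\ref{thm:KHN}(c) that steers $G$ from $\hat x$ to $\bar b$. Then hold $v_G(b)$ for one block.
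\end{enumerate}
The \emph{window} of the maneuver consists of the three blocks with input $\bw=(v^-,\bu,v_G(b))$.

\begin{lemma}\label{lem:man}
There are $C_0,C_1\ge1$, depending only on the class data, with the following properties.
\begin{enumerate}
\item[(i)] If $G$ explains the window within $\eps$, then the measured samples of its last block lie within $C_0\eps$ of $b$.
\item[(ii)] If $\|\tilde Y^--b^-\|\le\eps$ for some $b^-\in\R^n$, and $G$ explains the first block within $\eps$, then on the window
\[
\|\bw-v^-\|+\|x(t)-\bar b^-\|\le C_0(\eps+D+\|b-b^-\|).
\]
\item[(iii)] Let $D\le\eps\le B$ and $\|\tilde Y^-\|,\|b\|,\|f(0)\|\le B$. If $G$ is $\eps$-accurate up to $C_1B$, then $\|x(t)\|,\|u(t)\|\le C_1B$ on the window, and $G$ explains the window within $3K\eps$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $\xi$ be the initial state of an explanation. Minimality of $\hat\xi$ and Theorem~\ref{thm:KHN}(a) give $\|\hat x-S_G(\xi,v^-)\|\le2K\eps$. The solution of $G$ continued from $\hat x$ equals $\bar b$ on the last block. By~\eqref{eq:G}, the measured samples there lie within $(2K^2+1)\eps$ of $b$.

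(ii) We have $\|Y_G(\hat\xi,v^-)-b^-\|\le2\eps$. Theorem~\ref{thm:KHN}(b) gives $\|\hat x-\bar b^-\|+\|G(\bar b^-,v^-)\|\le2K\eps$. Consequently,
\[
\|v_G(b)-v^-\|\le\mu(2K\eps+L_0\|b-b^-\|),\qquad
\|\bu-v_G(b)\|\le K(2K\eps+\|b-b^-\|).
\]
This bounds $\bw-v^-$. The constant $\bar b^-$ solves~\eqref{eq:sys} with input $v^-$ and disturbance $-F(\bar b^-,v^-)$. The bound on $x$ therefore follows from~\eqref{eq:G} and~\eqref{eq:rest}.

(iii) Put $C_1=2K^2+3K\mu+5KC_0$. Let $\xi$ be the true state at the start of the window. By~\eqref{eq:rest}, $\|\xi\|+\|F(0,v^-)\|\le2KB$, and so $\|v^-\|\le3K\mu B$. Theorem~\ref{thm:KHN}(c) provides $\bu^0$ with
\[
S_F(0,\bu^0)=\xi,\qquad \|\bu^0\|\le(2K^2+\mu)B\le C_1B .
\]
Apply accuracy to $(\bu^0,v^-,0,0)$. It shows that $G$, started at $S_G(0,\bu^0)$, explains the first block within $\eps+KD+D\le3K\eps$. Now (ii), with $b^-=0$ and $3KB$ in place of $\eps$, gives $\|\bw-v^-\|+\|x(t)\|\le5KC_0B$. This proves the bounds on $x$ and $u$. Accuracy thus applies to $(\bu^0,\bw)$ as well, and the same initial state explains the whole window.
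\end{proof}

\subsection{The control law}

Define
\[
c_1=8KC_0,\quad c_2=K(K(c_1+1)+5),\quad c_3=C_0(3c_2+1),\quad c_4=12KC_0c_2,\quad\Lambda=c_3+1,
\]
and, for a scale $\delta>0$,
\[
B_1=R+c_4\delta,\qquad B_2=2KC_1B_1,\qquad B_3=K^2C_1B_2+\delta .
\]
Let $\cF_0=\{G\in\cF: G(0,0)=0\}$ and $Q=\{(x,u):\|x\|,\|u\|\le c_3\}$. By the Arzel\`a--Ascoli theorem, there are $P_1,\dots,P_N\in\cF_0$ such that every member of $\cF_0$ lies within $\frac12$ of some $P_\sigma$, uniformly on $Q$. The seed is a sequence $(\sigma_j)_{j\ge0}$ in $\{1,\dots,N\}$.

The \emph{$\delta$-lattice} in $U^l$ consists of the inputs whose coordinates are integer multiples of $\delta/\sqrt n$. Two lattice points are \emph{neighbors} if no coordinate differs by more than one lattice step. Their distance is then at most $\delta$. A \emph{record} consists of an input $\bv\in U^4$, measured samples $\tilde Y$ and a tolerance $\eps$. A model $G$ \emph{fits} it if $\|Y_G(0,\bv)-\tilde Y\|\le\eps$.

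The controller has one design parameter $\lambda>0$. It begins by applying $u=0$ for one block. From the measured samples $\tilde Y$ it computes the scales
\[
\delta_0=\lambda+K(\|\tilde Y\|+D),\qquad\delta_j=\Lambda^j\delta_0,\qquad\delta_*=\lambda+D .
\]

\emph{Phase 1 (exploration).} Attempt $j=0,1,\dots$ uses $\delta=\delta_j$. It tests points $\bw$ of the $\delta$-lattice in $U^5$ with $\|\bw\|\le B_3$, beginning with $\bw=0$. A test has two parts.
\begin{enumerate}
\item Apply $(\bw,0)\in U^6$. Store the first four blocks as a record with tolerance $c_2\delta$. Call $\bw$ \emph{returning} if the measured samples of the sixth block have norm at most $c_2\delta$.
\item Perform a \emph{reset}, that is, a maneuver to $0$ with the model $\delta P_{\sigma_j}(\cdot/\delta,\cdot/\delta)\in\cF_0$. If the measured samples of its last block have norm greater than $c_1\delta$, the attempt \emph{fails}, and attempt $j+1$ begins.
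\end{enumerate}
If the attempt has not failed, it next tests an untested neighbor of one of its returning points. When there is none, set $J=j$, keep $\delta=\delta_J$, and go to Phase~2. If all attempts fail, set $J=\infty$.

All later maneuvers are \emph{learning maneuvers}. Each uses a model $G\in\cF$ that fits all stored records and explains the window of every earlier learning maneuver within $2KD$.

\emph{Phase 2 (refinement).} Do the following for each $\bv$ in the $\delta_*$-lattice in $U^4$ with $\|\bv\|\le C_1B_1+\delta_*$. Repeat learning maneuvers to $0$ until the measured samples of the last block have norm at most $c_1\delta_*$. Then apply $(\bv,0)\in U^5$, and store the first four blocks as a record with tolerance $c_2\delta_*$. After the last $\bv$, perform one more learning maneuver to $0$.

\emph{Phase 3 (tracking).} Repeat learning maneuvers forever, each to the value of $\yr$ at its starting time.

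\begin{thm}\label{thm:main}
Assume~\eqref{eq:N}. There are $C,\kappa>0$, depending only on the class data, such that the following holds for all $F\in\cF$ and $x^0\in X$, and all disturbances, noise and references as in Section~II. Put
\[
\nu=\lambda+D+\|x^0\|+\|f(0)\|,\qquad B=R+\Lambda^J\nu .
\]
The controller is well-defined for every seed. Whenever $J<\infty$,
\begin{enumerate}
\item $\|x\|_\infty+\|u\|_\infty+\|e\|_\infty\le CB$,
\item $\|e(t)\|\le C(\lambda+D+\|\dyr\|_\infty)$ for all $t\ge C(B/\lambda)^\kappa$, and
\item $\limsup_{t\to\infty}\|e(t)\|\le C(D+\|\dyr\|_\infty)$.
\end{enumerate}
If the $\sigma_j$ are independent and uniformly distributed, then $\mathbb P(J\ge j)\le(1-1/N)^j$. In particular, $J<\infty$ almost surely. For the deterministic seed $\sigma_j=1+(j\bmod N)$, we have
\begin{enumerate}
\item[(a)] $J<\infty$ if $\lim_{s\to\infty}f(sx)/s$ exists for every $x$, and
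\item[(b)] $J<N$ if $\|f(x)-f(0)-Ax\|\le\beta\|x\|^2$ for $\|x\|\le1$, with some matrix $A$ and some $\beta\ge0$ such that $C(1+\beta)\nu\le1$.
\end{enumerate}
\end{thm}

\begin{proof}
The letter $C$ denotes constants depending only on the class data. By~\eqref{eq:rest} and~\eqref{eq:G},
\[
\max\{\delta_*,\|f(0)\|\}\le\delta_0\le C\nu .
\]
For each scale $\delta=\delta_j$, mollifying $f$ and subtracting a constant gives a smooth $\tilde F\in\cF_0$ with $\|\tilde F-F\|_\infty\le2\delta$.

\emph{Step 1:} We bound the signals in Phase~1, for every seed.\\
We claim that each test starts after a block with zero input whose measured samples have norm at most $c_1\delta$. This holds for the first test. Suppose that it holds for all tests up to that of $\bw$. By~\eqref{eq:rest}, this test starts at a state of norm at most $K(c_1+1)\delta$. By~\eqref{eq:G}, the measured samples $\tilde Y(\bw)$ of its first six blocks satisfy
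\begin{equation}\label{eq:test}
\|\tilde Y(\bw)-Y_G(0,(\bw',0))\|\le c_2\delta\qquad\text{for }G\in\{F,\tilde F\}\text{ and }\|\bw'-\bw\|\le\delta .
\end{equation}
Thus $F$ fits the record. Since $Y_{\tilde F}(0,0)=0$, the point $\bw=0$ is returning. Any other tested $\bw$ is a neighbor of a returning point $\bw'$, and applying~\eqref{eq:test} to both gives $\|\tilde Y(\bw)-\tilde Y(\bw')\|\le2c_2\delta$. In either case, the measured samples of the sixth block have norm at most $3c_2\delta$.

The zero solution of the reset model therefore explains this block within $3c_2\delta$. Lemma~\ref{lem:man}(ii) gives
\begin{equation}\label{eq:reset}
\|x(t)\|,\ \|u(t)\|\le c_3\delta\qquad\text{on the window of the reset.}
\end{equation}
The last block of the reset has zero input. Its measured samples have norm at most $c_1\delta$ if the attempt continues, and at most $(c_3+1)\delta_j=\delta_{j+1}$ if it fails. This proves the claim. By~\eqref{eq:G} and~\eqref{eq:reset}, state and input are bounded by $C(R+\delta_j)$ throughout attempt $j$.

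\emph{Step 2:} We estimate $J$.\\
The map $F^\delta(x,u)=(F(\delta x,\delta u)-f(0))/\delta$ belongs to $\cF_0$. Call $\sigma$ \emph{correct at scale $\delta$} if $\|F^\delta-P_\sigma\|\le1$ on $Q$. Suppose that $\sigma_j$ is correct at scale $\delta=\delta_j$. By~\eqref{eq:reset}, on each reset window the true solution solves the reset model with a disturbance of norm at most $D+\|f(0)\|+\delta\le3\delta$. The model thus explains the window within $4K\delta$. By Lemma~\ref{lem:man}(i), the attempt does not fail. It ends, because there are only finitely many points to test.

Every scale has a correct symbol, and the scales do not depend on the seed. This gives the bound on $\mathbb P(J\ge j)$.

In case (a), the equi-Lipschitz maps $F^\delta$ converge uniformly on $Q$ to a member of $\cF_0$ as $\delta\to\infty$. Hence one symbol is correct at all large scales, and the periodic seed uses it infinitely often.

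In case (b), the map $Ax+\Gamma u$ belongs to $\cF_0$, being the limit of $F^\delta$ as $\delta\to0$. If $c_3\delta\le1$, it differs from $F^\delta$ by at most $\beta c_3^2\delta$ on $Q$. For $C$ large enough, the assumption on $\nu$ gives $c_3\delta\le1$ and $\beta c_3^2\delta\le\frac12$ for all $\delta\le\delta_{N-1}$. One symbol is then correct at each of $\delta_0,\dots,\delta_{N-1}$, so $J<N$.

\emph{Step 3:} We show that the exploration covers a large ball.\\
From now on $J<\infty$ and $\delta=\delta_J$. Let $\bv\in U^4$ with $\|\bv\|\le C_1B_2$. Theorem~\ref{thm:KHN}(c), with $b=0$, gives a continuous family $\bu(s)$, $s\in[0,1]$, that steers $\tilde F$ from $S_{\tilde F}(0,s\bv)$ to $0$. The path $\bw(s)=(s\bv,\bu(s))$ starts at $0$ and satisfies $\|\bw(s)\|\le K^2C_1B_2$. The samples $Y_{\tilde F}(0,(\bw(s),0))$ vanish on the sixth block.

Partition $[0,1]$ so finely that consecutive points of the path differ by less than one lattice step in every coordinate. Round their coordinates down to the lattice. This gives a chain of equal or neighboring lattice points of norm at most $B_3$, starting at $0$. By~\eqref{eq:test}, each of them is returning if it is tested. By induction along the chain, attempt $J$ tests them all.

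Hence the input of some record of this attempt lies within $\delta$ of $\bv$. If $G$ fits that record, then, since $F$ also fits it,
\[
\|Y_G(0,\bv)-Y_F(0,\bv)\|\le(2c_2+2K)\delta\le4c_2\delta .
\]
Thus every model used after Phase~1 is $4c_2\delta$-accurate up to $C_1B_2$.

\emph{Step 4:} We show that Phase~2 is well-defined and bounded, and that it ends.\\
By~\eqref{eq:G}, $F$ explains every window within $2KD$. By~\eqref{eq:rest}, each input $(\bv,0)$ of Phase~2 is applied at a state of norm at most $K(c_1+1)\delta_*$. So $F$ fits the resulting record, and a model for the next learning maneuver always exists. Moreover,~\eqref{eq:G} bounds the state and the measured samples on these five blocks by $KC_1B_1+c_2\delta\le B_2$.

Apply Lemma~\ref{lem:man}(iii) with $B_2$ and $\eps=4c_2\delta$, followed by part (i). Inductively, every maneuver of Phase~2 has state and input bounded by $C_1B_2$, and ends with measured samples of norm at most $c_4\delta\le B_1$.

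Number the learning maneuvers of both phases by $k=1,2,\dots$. Let $\xi_k$ be the true initial state and $\bw_k$ the input of the $k$-th window. Put $\Delta_1=\infty$ and
\[
\Delta_k=\min_{i<k}\big(\|\xi_k-\xi_i\|+\|\bw_k-\bw_i\|\big).
\]
The $k$-th model explains a minimizing window $i$ within $2KD$. Replacing $\bw_i$ by $\bw_k$ changes its response by at most $K\Delta_k$. The measured samples of the two windows differ by at most $K(\Delta_k+2D)+2D$. Therefore
\begin{equation}\label{eq:learn}
\text{the $k$-th model explains the $k$-th window within }\ \eps_k:=2K\Delta_k+6KD .
\end{equation}
If $\Delta_k\le\delta_*$ in Phase~2, then Lemma~\ref{lem:man}(i) bounds the last measured samples by $8KC_0\delta_*=c_1\delta_*$, and the repetition stops. The pairs $(\xi_k,\bw_k)$ of Phase~2 with $\Delta_k>\delta_*$ are $\delta_*$-separated and lie in a ball of radius $CB$. There are at most $C(B/\lambda)^{(r+3m)n}$ of them. Hence Phase~2 ends.

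Each attempt of Phase~1, and Phase~2 as well, uses at most $C(B/\lambda)^{5mn}$ lattice points. Also, $J+1\le\Lambda^J\le B/\lambda$. Phase~3 therefore starts before time $C(B/\lambda)^\kappa$, where $\kappa=(5m+r)n+1$.

\emph{Step 5:} We bound the tracking error.\\
The inputs of the records of Phase~2 come within $\delta_*$ of every $\bv$ with $\|\bv\|\le C_1B_1$. As in Step~3, every model of Phase~3 is thus $4c_2\delta_*$-accurate up to $C_1B_1$.

Phase~3 starts after measured samples of norm at most $B_1$. By Lemma~\ref{lem:man}(iii) and (i), the next maneuver has state and input bounded by $C_1B_1$, its model explains its window within $c_4\delta_*$, and its last measured samples lie within $c_4\delta_*$ of its target. These samples again have norm at most $R+c_4\delta_*\le B_1$. By induction, the same holds for all maneuvers of Phase~3. Together with Steps~1 and~4, this proves~1).

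Consider a maneuver of Phase~3 other than the first. Let $b$ be its target and $b^-$ the previous target. Then $\|b-b^-\|\le2mh\|\dyr\|_\infty$, and $\|\yr(t)-b^-\|\le4mh\|\dyr\|_\infty$ on the window. Lemma~\ref{lem:man}(ii) with $\eps=c_4\delta_*$ proves~2).

Finally, $\Delta_k\to0$, since otherwise the bounded sequence $(\xi_k,\bw_k)$ would have a uniformly separated subsequence. By~\eqref{eq:learn} and Lemma~\ref{lem:man}(i), we may apply part (ii) to the $k$-th maneuver with $\eps=\max\{C_0\eps_{k-1},\eps_k\}$. This quantity tends to $6KC_0D$, which proves~3).
\end{proof}

\begin{corollary}\label{cor:funnel}
Assume~\eqref{eq:N}, and use the random seed. Let $\eta\in(0,1)$, and let bounds $\bar\nu\ge\nu$ and $V\ge\|\dyr\|_\infty$ be given. Choose $j\ge0$ with $(1-1/N)^{j+1}\le\eta$, and put $\bar B=R+\Lambda^j\bar\nu$ and $T=C(\bar B/\lambda)^\kappa$. Let $\varphi$ be a positive function with
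\[
1/\varphi>C\bar B\ \text{ on }[0,T],\qquad 1/\varphi>C(\lambda+D+V)\ \text{ on }(T,\infty).
\]
Then, with probability at least $1-\eta$, $\varphi(t)\|e(t)\|<1$ for all $t\ge0$.
\end{corollary}

\begin{proof}
We have $\mathbb P(J\le j)\ge1-\eta$. On this event, apply statements 1) and 2) of Theorem~\ref{thm:main}.
\end{proof}

\begin{remark}
The random factor $\Lambda^J$ multiplies $\nu$, but not $R$. The reason is that the plant is guessed only at the scale $\delta_j$, while large experiments are reached through chains of returning ones. If the plant starts sufficiently close to an equilibrium at the origin, and $\lambda$ and $D$ are sufficiently small, the transient bound in Corollary~\ref{cor:funnel} is at most $2CR$, with $C$ independent of $\eta$ and $R>0$. In case (b) of Theorem~\ref{thm:main}, the deterministic controller keeps the error in the funnel for $j=N-1$.
\end{remark}

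\begin{remark}
In contrast to continuous-time funnel control, the funnel cannot be chosen freely: it has to stay wide during a long learning period. The numbers $m$ and $K$ come from a compactness argument and are not explicit. The controller stores its past data and selects models from an infinite-dimensional class.
\end{remark}

\section{Sharpness of the Sampling Condition}

The obstruction is the classical pathological sampling of a linear system~\cite{KHN}. We state it in a form that excludes every controller, including randomized ones and those that know the plant and the future disturbance.

\begin{thm}\label{thm:sharp}
Suppose that $r$ is even and $L_0h^r\ge\pi^r$, or that $r\ge3$ is odd and $L_0h^r\ge(\pi/\cos\frac{\pi}{2r})^r$. Then $\cF$ contains a plant $y^{(r)}=ay+u+d$ with the following property. For $x^0=0$ and every $D>0$, there is a disturbance with $\|d\|_\infty\le D$ such that $y$ is unbounded for every input sequence $(u_k)$.
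\end{thm}

\begin{proof}
It suffices to treat one component. Put $\alpha=0$ for even $r$ and $\alpha=\frac\pi h\tan\frac\pi{2r}$ for odd $r$. Then $a=(\alpha+\mathrm i\pi/h)^r$ is real, and $|a|\le L_0$. Let $p$ be the derivative of $\exp(-\alpha t)\sin(\pi t/h)$. It satisfies $(-1)^rp^{(r)}=ap$ and has zero integral over every sampling interval. For
\[
E=\sum_{i=0}^{r-1}(-1)^ip^{(i)}y^{(r-1-i)}
\]
we obtain $\dot E=p\,(y^{(r)}-ay)=p\,(u+d)$. With $d=D\operatorname{sign}p$, it follows that $E(kh)=D\int_0^{kh}|p|$ for every input sequence. Since $|E(t)|$ is at most a constant times $\exp(-\alpha t)\|x(t)\|$, we get $\|x(kh)\|\to\infty$.

For $\tau\in[0,h]$, the function $y(kh+\tau)$ differs from the polynomial
\[
\sum_{i<r}y^{(i)}(kh)\frac{\tau^i}{i!}+u_k\frac{\tau^r}{r!}
\]
by the $r$-fold integral of $ay+d$. If $y$ were bounded, these polynomials would be uniformly bounded on $[0,h]$, and so would their coefficients. This contradicts $\|x(kh)\|\to\infty$.
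\end{proof}

Theorems~\ref{thm:main} and~\ref{thm:sharp} combine to the exact threshold.

\begin{corollary}
Let $r$ be even, $L_1=\dots=L_{r-1}=0$ and $D>0$. The following statements are equivalent.
\begin{enumerate}
\item $L_0h^r<\pi^r$.
\item One randomized controller, using only noisy output samples, keeps $x$, $u$ and $e$ almost surely bounded for each plant in $\cF$, each initial state, and each admissible disturbance, noise and reference.
\item For each linear plant in $\cF$ with $x^0=0$ and each admissible disturbance, some input sequence keeps $y$ bounded.
\end{enumerate}
\end{corollary}

\section{Example}

Consider the pendulum $\ddot y=-a\sin y+\Gamma u+d$ with $|a|\le9.81\,\mathrm s^{-2}$ and $1/\mu\le|\Gamma|\le\mu$. Both $a$ and $\Gamma$ are unknown, including their signs. Condition~\eqref{eq:N} holds for $h=1\,\mathrm s$, and $f$ is bounded, so case (a) of Theorem~\ref{thm:main} applies. For $D=0$, a deterministic controller with one angle measurement and one torque update per second therefore makes $y(t)$ converge to any given angle, including the upright one, from every initial state. For $h\ge1.004\,\mathrm s$ and $D>0$, the same Lipschitz class contains an oscillator that no held input keeps bounded.

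\section{Conclusion}

We have shown that globally Lipschitz systems with full relative degree and constant input gain remain controllable and observable under the sampling condition~\eqref{eq:N}. Under this condition, a randomized controller achieves bounded tracking from noisy output samples without a model. For even relative degree and a nonlinearity depending only on the output, the critical period is exactly $\pi/L_0^{1/r}$. We have not determined the exact period for odd relative degree or for derivative-dependent nonlinearities. Nor have we settled whether a deterministic controller can handle the whole Lipschitz class up to this limit.

\end{document}
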